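# Single-Run Correlation Sensitivities of Brownian Barrier Indicators: The Optimal Weight Variance Is of Order log n

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized likelihood ratio (GLR) method estimates a derivative by multiplying a discontinuous payoff by a weight that does not depend on the payoff. For barriers monitored at $n$ dates, the variance of this weight grows linearly in $n$. We determine how much of the growth is unavoidable in the multi-asset Black–Scholes model, with nonsingular correlation and constant barriers that differ from the initial prices. We construct an explicit weight, computable from one path in $O(n)$ operations, that is unbiased for every function of the barrier indicators. Its variance is bounded in $n$ for spot, barrier, drift, and volatility sensitivities, and is $O(\log n)$ for correlation. Every correlation weight that is unbiased for all these payoffs has variance at least $c\log n$ for large $n$. The logarithm disappears for payoffs that depend only on first crossing dates. We also show that the largest correlation sensitivity of a payoff bounded by one is $O(\log\log n)$, and has this order on average over any compact interval of admissible correlations. Consequently, under continuous monitoring, some bounded function of the indicators has a price that is not Lipschitz in the correlation.

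**Keywords:** simulation • stochastic derivative estimation • generalized likelihood ratio • barrier options • Fisher information

## 1. Introduction

Derivative estimators of likelihood ratio (LR) type multiply the payoff by a weight computed from the same run. The weight does not depend on the payoff, so one weight serves a whole portfolio. Peng et al. (2018) extended this form to structural parameters through the GLR method. One of their applications is an up-and-out call monitored at $n$ dates. Its GLR weight contains the first Gaussian input multiplied by $\sqrt n$, and the standard errors in their Table 3 rise with $n$. For a correlation parameter, the GLR weight is the score of the whole path, whose variance is also proportional to $n$.

The barrier indicators, however, reveal only which side of each barrier each asset occupies at each date. We call this record the *pattern*, and ask: **how small can the variance of a weight be, as $n$ grows, if the weight must be unbiased for every function of the pattern?** These functions include knock-in and knock-out indicators, occupation times, and Parisian conditions.

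For correlated Brownian motions with drift, the answer is of order $\log n$ when the parameter changes a correlation, and bounded otherwise. The reason is that a short time interval is informative about correlation only if two assets are near their barriers during it. At each of the $\log_2 n$ time scales, the expected number of such intervals is of order one.

The growth of LR variance with the number of time steps is well known (Glasserman 2004, Section 7.3); see also Liu and Gauthier (2024). Fournié et al. (1999, 2001) introduced Malliavin weights and their localization, and identified the optimal weight as a conditional expectation. The closest earlier constructions are those of Gobet and Kohatsu-Higa (2003) and Bernis et al. (2003). They obtain weights for spot sensitivities of payoffs of the extrema and terminal values by switching off a perturbation before the path nears the barrier. Our cutoffs build on that idea, and our bounds for spot sensitivities should be read as an extension of their work. A recent preprint (arXiv:2612.19477) derives weights for continuously monitored barriers from conditioned diffusions.

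Other methods give up the single-run, payoff-independent form. One-step survival changes the sampling law to suit a knock-out payoff (Glasserman and Staum 2001, Gerstner et al. 2020), and boundary corrections re-evaluate the payoff at each indicator (Lakshtanov 2026). Later work on GLR relaxes its conditions and adds variance reduction (Peng et al. 2022, Ren and Fu 2024). We know of no earlier correlation weight for general patterns with variance $o(n)$, and no earlier lower bound.

Our contributions for this model are the following:

- We localize GLR scale by scale. This reduces the weight variance from order $n$ to $O(\log n)$ for correlation, and to $O(1)$ for the other parameters or for first-passage payoffs.
- We prove that order $\log n$ is optimal among weights valid for all functions of the pattern.
- We show that the worst-case correlation sensitivity has order $\log\log n$ on average over the parameter, which limits weak derivative estimators as well.

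Section 2 presents the estimator and the theorems, Section 3 gives applications, and Section 4 concludes. The proofs are in the appendices.

## 2. General Theory

We state the problem in Section 2.1, derive the weight in Section 2.2, give its properties in Section 2.3, and give the lower bounds in Section 2.4.

### 2.1. Problem Formulation

The monitoring dates are $\mathbb T=\{1/n,2/n,\dots,1\}$, with $n\ge2$. Let
$$Y_t=\mu(\theta)t+W_t\in\mathbb R^d,$$
where $W$ is a Brownian motion started at $0$ with covariance matrix $R(\theta)$. Asset $a$ has a finite nonempty set $\mathcal L^a$ of levels $\ell^a_j(\theta)$.

In the Black–Scholes model, $Y^a_t=\log(S^a_t/S^a_0)/\sigma_a$, and a barrier $H$ gives the level $\log(H/S_0^a)/\sigma_a$. Thus spots, barriers, rates, and volatilities affect only $\mu$ and the levels. A dot on a model quantity denotes its derivative in $\theta$.

**(A.1)** *Model:* $\mu$, $R$, and the levels are continuously differentiable on an open interval $\Theta$. The matrix $R$ is positive definite with unit diagonal. The levels of each asset are distinct and nonzero.

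The pattern and the sample performance are
$$\Pi=\big(\mathbf 1\{Y^a_t>\ell^a_j\}\big)_{t\in\mathbb T,\,a,\,j},\qquad Q=\vartheta(\Pi,Y_1;\theta).$$

**(A.2)** *Terminal dependence:* For each pattern $\pi$, the function $\vartheta(\pi,y;\theta)$ is locally Lipschitz in $(y,\theta)$. The function and its local Lipschitz constant grow at most exponentially in $|y|$, locally uniformly in $\theta$. For each $\theta$, it is differentiable at $(y,\theta)$ for almost every $y$.

The dependence on $\Pi$ is arbitrary. A level $\ell$ of asset $a$ is *crossed* at the first date when $\mathbf 1\{Y^a_t>\ell\}\ne\mathbf 1\{0>\ell\}$. We say that $Q$ is of *first-passage type* if it depends on $\Pi$ only through the crossing dates and the indicators at date $1$.

A *weight* is an integrable random variable $\omega$, defined jointly with a run at $\theta$, such that
$$\frac{\partial}{\partial\theta}\mathbb E[\varphi(\Pi)]=\mathbb E[\varphi(\Pi)\,\omega]\quad\text{for every }\varphi .$$
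Equivalently, $\mathbb E[\omega\mid\Pi]$ equals the score $\psi_n$ of the law of $\Pi$. Every weight has mean zero, and
$$\mathcal I_n(\theta)\doteq\mathbb E[\psi_n^2]=\min_\omega\operatorname{Var}(\omega),\qquad
\mathcal M_n(\theta)\doteq\mathbb E|\psi_n|=\max_{|\varphi|\le1}\Big|\frac{\partial}{\partial\theta}\mathbb E[\varphi(\Pi)]\Big|.$$

Positive constants $c,C$ may depend on the model but never on $n$. Upper bounds are uniform for $\theta$ in compact sets.

### 2.2. Overview of Localized GLR

The construction has three ingredients.

*1. Change of basis.* Starting from $[0,1]$, at depth $0$, split each interval $I=[u,w]$ that has at least two steps at a date $m$ nearest its midpoint. Let $\mathcal B$ be the set of the $n-1$ intervals that are split. Each child has between $1/3$ and $2/3$ of the length of its parent. An interval of $\mathcal B$ at depth $k$ satisfies
$$k<\log_2n,\qquad 2^{-k-1}\le|I|\le2^{1-k},\qquad u=0\ \text{ or }\ u\ge|I|/2 .$$

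Let $e_I$ be the tent function supported on $I$ with its peak at $m$, of height
$$h_I=\sqrt{(m-u)(w-m)/|I|}\in\big[\sqrt{|I|}/3,\ \sqrt{|I|}/2\big].$$
For a path $x$ with $x_0=0$, put
$$[x]_I=\frac1{h_I}\Big(x_m-\frac{(w-m)x_u+(m-u)x_w}{|I|}\Big).$$
Add an index $*$ with $e_*(t)=t$ and $[x]_*=x_1$, and let $\mathcal B_*=\mathcal B\cup\{*\}$. Then $x_t=\sum_{I\in\mathcal B_*}[x]_Ie_I(t)$ on $\mathbb T$. This is Lévy's Brownian bridge construction, and the vectors $Z_I=[W]_I$ are independent $N(0,R)$.

Write $G_I=R^{-1}Z_I$. Let $\partial_{I,a}$ denote differentiation in $Z_I^a$, and set
$$\delta_{I,a}V=G_I^aV-\partial_{I,a}V .$$

Choose $0<\eta\le\min|\ell^a_j|$ and smooth functions $\beta^a_j$, bounded with bounded derivatives, that equal $1$ within $\eta$ of $\ell_j^a$ and $0$ within $\eta$ of the other levels of asset $a$. Put
$$v^a=\sum_j\dot\ell^a_j\beta^a_j,\qquad \xi^a_0=0,\qquad \xi^a_t=v^a(Y^a_t)\ \ (t\in\mathbb T),\qquad c^a_I=[\xi^a]_I .$$
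In these coordinates the GLR estimator is $Q\,\omega^{\rm GLR}+\dot Q$, where $\dot Q=\partial_\theta\vartheta+\sum_av^a(Y_1^a)\,\partial_{y_a}\vartheta$ and
$$\omega^{\rm GLR}=\dot\mu^TG_*-\sum_{I\in\mathcal B_*}\sum_a\delta_{I,a}c_I^a+\sum_{I\in\mathcal B_*}\sum_{a<b}\dot R_{ab}\big(G^a_IG^b_I-(R^{-1})_{ab}\big).\tag{1}$$
The last sum has variance $\frac n2\operatorname{trace}[(R^{-1}\dot R)^2]$.

*2. Localization.* A small change in $Z_I^a$ can alter the pattern only if asset $a$ is near a level inside $I$. Fix a smooth function $\chi$, with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[6/5,\infty]$. Define
$$D_I^a=\min\{|Y^a_t-\ell|:\ t\in\mathbb T\cap(u,w),\ \ell\in\mathcal L^a\},\qquad\chi_I^a=\chi\big(D_I^a/\sqrt{|I|}\big),\qquad\chi^a_*=1 .$$
The localized weight is
$$\omega=\dot\mu^TG_*-\sum_{I\in\mathcal B_*}\sum_a\delta_{I,a}(\chi_I^ac_I^a)+\sum_{I\in\mathcal B_*}\sum_{a<b}\dot R_{ab}\,\omega_I^{ab},\tag{2}$$
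where
$$\omega_I^{ab}=(\delta_{I,a}\chi_I^a)(\delta_{I,b}\chi_I^b)-(R^{-1})_{ab}\chi_I^a\chi_I^b .\tag{3}$$
Setting every cutoff to one recovers (1).

For first-passage payoffs, define $\bar D^a_I$ and $\bar\chi_I^a$ in the same way, using only the levels not crossed by date $u$, with $\min\emptyset=\infty$. Let $\bar\omega_I^{ab}$ and $\bar\omega$ be obtained by using $\bar\chi$ in (3).

*3. Orthogonality.* If $\omega_J^{ab}\neq0$, the cutoffs of both assets are identically one on every ancestor of $J$. This makes the terms (3) exactly orthogonal, so their variances add.

### 2.3. Unbiasedness and Variance

**Theorem 1.** *Under (A.1) and (A.2),*
$$\frac{\partial}{\partial\theta}\mathbb E[Q]=\mathbb E[Q\,\omega+\dot Q].$$
*If $Q$ is of first-passage type, the same identity holds with $\bar\omega$ in place of $\omega$.*

**Theorem 2.** *Under (A.1),*
$$\mathbb E[\omega^2]\le C\big(1+|\dot R|^2\log n\big),\qquad\mathbb E[\bar\omega^2]\le C .$$

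**Remark 1.** If $Q$ and $\dot Q$ are bounded uniformly in $n$, the estimators satisfy variance bounds of the same orders.

**Remark 2.** The derivatives in (2) are explicit. For $I\in\mathcal B$ we have $\partial_{I,a}c^a_I=(v^a)'(Y^a_m)$. If $(t,\ell)$ attains the minimum $D_I^a$, then
$$\partial_{I,a}\chi^a_I=\chi'\big(D^a_I/\sqrt{|I|}\big)\operatorname{sgn}(Y^a_t-\ell)\,e_I(t)/\sqrt{|I|}.$$
The minima for a parent follow from those of its children. For fixed numbers of assets and levels, both weights therefore cost $O(n)$ operations.

### 2.4. Lower Bounds

**Theorem 3.** *Under (A.1), if $\dot R(\theta)\ne0$, then for all large $n$,*
$$c\log n\le\mathcal I_n(\theta)\le C\log n .$$

**Remark 3.** A baseline does not avoid the bound. Suppose a single-run estimator uses $\varphi$ only through the value $\varphi(\Pi)$, returning $T_0$ or $T_1$ when that value is $0$ or $1$. If it is unbiased for all $\{0,1\}$-valued $\varphi$, then $T_1-T_0$ is a weight. Hence $T_0$ or $T_1$ has variance at least $\mathcal I_n/4$. Theorem 3 does not restrict estimators tailored to one payoff, or estimators that change the sampling law.

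The next result concerns the derivative itself, so it does not depend on how the derivative is estimated.

**Theorem 4.** *Under (A.1), $\mathcal M_n(\theta)\le C\log\log n$ for $n\ge3$. If some $\dot R_{ab}$ has no zero on a compact interval $\Theta_0\subset\Theta$ of positive length, then for all large $n$,*
$$\int_{\Theta_0}\mathcal M_n(\theta)\,d\theta\ge c\log\log n .$$

A weak derivative representation (Pflug 1996) writes the derivative as $c_\theta\,\mathbb E[\varphi(\Pi^+)-\varphi(\Pi^-)]$. If it holds for all $\varphi$, then $c_\theta\ge\mathcal M_n/2$. Its constant therefore cannot stay bounded on $\Theta_0$ as $n$ grows.

**Corollary 1.** *Let $\Pi_\infty$ record the indicators at all rational times in $(0,1]$, and let $\Theta_0$ be as in Theorem 4. There is a bounded measurable $\varphi$ such that $\mathbb E[\varphi(\Pi_\infty)]$ is not Lipschitz in $\theta$ on $\Theta_0$.*

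## 3. Applications

### 3.1. Barrier Options (Peng et al. 2018)

Consider the up-and-out call with strike $K$, interest rate $r_0$, and $\theta=H>S_0$. Then $\dot\ell=1/(\sigma H)$, and we may take $v\equiv\dot\ell$. Apart from $*$, only the intervals starting at $0$ have $c_I\neq0$. For $n=2^L$, index $[0,2^{-k}]$ by $k$. The estimator becomes
$$\mathbf 1\Big\{\max_{t\in\mathbb T}S_t\le H,\ S_1>K\Big\}\frac{e^{-r_0}}{H}\Big\{S_1-\frac{S_1-K}{\sigma}\Big[Z_*+\sum_{k<L}2^{k/2}\big(Z_k\chi_k-\partial_k\chi_k\big)\Big]\Big\}.$$
Without the cutoffs, the square bracket equals $nW_{1/n}$ and has variance $n$. With them, its variance is bounded.

### 3.2. Multi-Asset Products

A worst-of knock-in put on the terminal prices is of first-passage type. The weight $\bar\omega$ therefore gives each of its first-order sensitivities, including correlation, with weight variance bounded in $n$.

Dual range accruals and multi-asset Parisian options depend on later crossings as well, and are covered by $\omega$. By Theorem 3, no weight common to all functions of the pattern improves on the order of its variance.

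## 4. Conclusions

For Brownian models with constant barriers, the linear growth of the GLR weight variance can be removed except for a logarithm. That logarithm is necessary exactly when the parameter changes a correlation, and it is absent for first-passage payoffs.

The results concern orders in $n$. We have not optimized the cutoffs or run numerical experiments, and we claim no gain for small $n$. The leading constant of $\mathcal I_n$, a pointwise version of the lower bound in Theorem 4, and state-dependent coefficients remain open.

## Appendix A. Unbiasedness and Upper Bounds

### Proof of Theorem 1

*Step 1: the GLR identity.* For small $h$, the map
$$\Psi^a_h(y)=y+\sum_j\big(\ell^a_j(\theta+h)-\ell_j^a(\theta)\big)\beta^a_j(y)$$
is an increasing diffeomorphism that carries the levels at $\theta$ to those at $\theta+h$. Let $p_\theta$ be the density of $(Y_t)_{t\in\mathbb T}$. Applying $\Psi_h$ to each coordinate, the expectation of $Q$ at $\theta+h$ is
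$$\int\vartheta\big(\Pi(y),\Psi_h(y_1);\theta+h\big)\,p_{\theta+h}(\Psi_hy)\prod_{t,a}(\Psi^a_h)'(y^a_t)\,dy,$$
where $\Pi(y)$ uses the levels at $\theta$.

By (A.2) and Gaussian decay, we may differentiate at $h=0$ under the integral. The derivative is
$$\mathbb E\Big[\dot Q+Q\,\frac{\partial_\theta p_\theta+\operatorname{div}(p_\theta\xi)}{p_\theta}\Big].$$
Divergence is invariant under affine changes of coordinates, so $\operatorname{div}(p_\theta\xi)/p_\theta=-\sum_{I,a}\delta_{I,a}c_I^a$. The Gaussian score $\partial_\theta p_\theta/p_\theta$ supplies the other two terms of (1); the correlation term is the identity of Plackett (1954).

*Step 2: terms that can be discarded.* Fix $I\in\mathcal B$ and $a$. Let $V$ be locally Lipschitz in $Z^a_I$, with $V$ and $\partial_{I,a}V$ of polynomial growth, and suppose $V=0$ whenever $D_I^a=0$. We claim that
$$\mathbb E[Q\,\delta_{I,a}V]=0.\tag{4}$$

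Vary $Z_I^a$ with all other coordinates fixed. Only the values $Y^a_t$ with $t\in(u,w)$ move, and each is strictly increasing. Hence $Q$ is piecewise constant, with finitely many jumps, all at points where $D_I^a=0$. If $p$ is the joint density of the $Z$'s, then $p\,\delta_{I,a}V=-\partial_{I,a}(pV)$. This integrates to zero over each piece, because $pV$ vanishes at its ends. Fubini's theorem gives (4).

*Step 3: comparison of the weights.* Suppress the index $I$. The level terms of (1) and (2) differ by $\delta_a[(1-\chi^a)c^a]$. Since $\chi^a$ depends only on asset $a$, direct expansion gives
$$\omega^{ab}=\delta_b\big[\chi^b\,\delta_a\chi^a\big]\tag{5}$$
and
$$G^aG^b-(R^{-1})_{ab}-\omega^{ab}=\delta_a\big[(1-\chi^a)G^b\big]+\delta_b\big[(1-\chi^b)\,\delta_a\chi^a\big].$$
The function $\delta_a\chi^a$ is affine in $Z^b$. Thus (4) applies to each of the three differences, and $\mathbb E[Q(\omega^{\rm GLR}-\omega)]=0$.

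Now let $Q$ be of first-passage type. Varying $Z_I^a$ does not affect which levels are crossed by date $u$, or when. So $Q$ jumps only where $\bar D_I^a=0$, and the same argument applies with $\bar\chi$. ∎

**Lemma 1.** *For fixed $a<b$, the variables $\omega_I^{ab}$, $I\in\mathcal B_*$, are orthogonal. So are the variables $\bar\omega^{ab}_I$.*

*Proof.* By (5), $\omega_J^{ab}$ has conditional mean zero given all the $Z$'s other than $Z_J$. It is therefore orthogonal to $\omega_I^{ab}$ whenever the latter does not depend on $Z_J$. This covers $I=*$, and the case in which $I$ ends no later than $J$ begins.

Otherwise we may assume $J\subsetneq I$. If $\omega^{ab}_J\ne0$, then
$$D^a_I\le D^a_J\le\tfrac65\sqrt{|J|}\le\tfrac65\sqrt{\tfrac23|I|}<\sqrt{|I|},$$
and likewise for $b$. Both cutoffs on $I$ then equal one and have zero derivative. Hence
$$\omega_I^{ab}\omega_J^{ab}=\big(G_I^aG_I^b-(R^{-1})_{ab}\big)\,\omega_J^{ab},$$
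which has mean zero. The same proof applies to $\bar\omega$, since a level not crossed by the start of $J$ is not crossed by the start of $I$. ∎

For the next lemma, fix $a<b$, $\ell\in\mathcal L^a$, and $\ell'\in\mathcal L^b$. Put $U_t=(Y^a_t-\ell,\,Y^b_t-\ell')$, with the maximum norm. Let $\mathcal E_k$ be the event that, during some subinterval of $[0,1]$ of length at most $2^{1-k}$, each of $Y^a$ and $Y^b$ comes within $2^{1-k/2}$ of one of its levels. These events decrease in $k$.

**Lemma 2.**

1. *For $u\in[0,2]$ and $r>0$, $\ P(|U_u|\le r)\le Cr^2$.*
2. *For $u\in\mathbb T$ and $r\ge n^{-1/2}$, $\ P(|U_u|\le r,\ \ell\text{ not crossed by }u)\le Cr^{9/4}u^{-3/4}$.*
3. *For $k\ge1$, $\ P(\mathcal E_k)\le C/k$.*

*Proof.* (1) Since $|U_0|\ge\eta$, the density of $U_u$ is bounded on $\{|x|\le\eta/2\}$, uniformly in $u\in(0,2]$. For $r>\eta/2$ the bound is trivial.

(2) It suffices to prove the bound $Cr^{5/2}u^{-3/2}$ and take its geometric mean with part 1. This bound is trivial if $r^2\ge u$. Otherwise $u\ge2/n$, and there is a date $u'\in[u/3,2u/3]$.

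By symmetry assume $\ell>0$. The event implies that $Y^a_t-Y^a_u\le r$ at all dates $t\in[u',u]$. Call this last event $E$. Outside an event of probability $Cne^{-c\sqrt n}$, the oscillation of $Y^a$ over each step is at most $n^{-1/4}\le\sqrt r$. In that case $E$ forces the continuous time-reversed path to have maximum at most $2\sqrt r$. This maximum has density at most $C/\sqrt u$, so $P(E)\le C\sqrt{r/u}$.

The event $E$ depends only on increments after $u'$. Given those increments, $U_u$ has density at most $C/u$. Multiplying the two bounds gives $Cr^{5/2}u^{-3/2}$.

(3) We use the classical logarithmic hitting estimate (Spitzer 1958), with a short proof. Let $r\le1/2$. By part 1, the expected time $U$ spends in $\{|x|\le r\}$ during $[0,2]$ is at most $Cr^2$. From any starting point in that set, the expected time spent there during the next unit of time is at least $c\int_{r^2}^1r^2t^{-1}dt$. The strong Markov property gives
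$$P\Big(\inf_{t\le1}|U_t|\le r\Big)\le C/\log(1/r).$$
Outside an event of probability $C2^k\exp(-c2^{k/2})$, the path moves by at most $2^{-k/4}$ on every interval of length $2^{1-k}$. In that case $\mathcal E_k$ implies $\inf_t|U_t|\le C2^{-k/4}$ for some pair of levels. ∎

### Proof of Theorem 2

The terms indexed by $*$ are bounded in $L^2$. For $I=[u,w]\in\mathcal B$, put
$$M_I=\sup_{t\in I}|Y_t-Y_u|/\sqrt{|I|}.$$
This variable is independent of the path up to time $u$. It satisfies $P(M_I>x)\le Ce^{-cx^2}$, and $|Z_I|\le CM_I$. By Remark 2, $|\partial_{I,a}\chi^a_I|\le C$.

*Level terms.* We have $|\delta_{I,a}(\chi^a_Ic^a_I)|\le C(1+M_I)/\sqrt{|I|}$. If this term is nonzero, all values of $Y^a$ on $I$ lie within $(2+2M_I)\sqrt{|I|}$ of one level. If that distance were less than $\eta$, then $u\ne0$ and $v^a$ would be constant near these values. Both $c_I^a$ and $\partial_{I,a}c_I^a$ would then vanish.

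So the term is zero unless $(2+2M_I)\sqrt{|I|}\ge\eta$. Its $L^2$ norm is therefore at most $C|I|^{-1/2}e^{-c/|I|}$. There are at most $2^k$ intervals at depth $k$, so the sum of these norms is bounded in $n$.

*Correlation terms.* We have $|\omega_I^{ab}|\le C(1+M_I)^2$. The term vanishes unless $|U_u|\le(2+M_I)\sqrt{|I|}$ for some pair of levels. Conditioning on $M_I$ and applying Lemma 2(1) gives
$$\mathbb E[(\omega_I^{ab})^2]\le C|I|.\tag{6}$$
Each depth contributes at most $C$. Lemma 1, and the triangle inequality over the pairs $a<b$, now give the first bound.

For $\bar\omega_I^{ab}$, the level of asset $a$ must also be uncrossed by date $u$. When $u>0$, Lemma 2(2) gives
$$\mathbb E[(\bar\omega_I^{ab})^2]\le C|I|^{9/8}u^{-3/4}.$$
Since $u\ge|I|/2$, the sum of $|I|u^{-3/4}$ over one depth is at most $C\int_0^1t^{-3/4}dt$. The interval with $u=0$ satisfies (6). Depth $k$ thus contributes at most $C2^{-k/8}$, and Lemma 1 gives the second bound. ∎

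### Proof of the Upper Bounds in Theorems 3 and 4

Theorems 1 and 2 give $\mathcal I_n\le\mathbb E[\omega^2]\le C\log n$.

For $k=1,2,4,\dots$, sum $\omega^{ab}_I$ over the depths in $[k,2k)$. The sum vanishes outside $\mathcal E_k$, and its second moment is at most $Ck$ by Lemma 1 and (6). By Cauchy–Schwarz and Lemma 2(3), its $L^1$ norm is at most $C$. There are $O(\log\log n)$ such blocks, and the remaining terms of (2) are bounded in $L^2$. Hence $\mathcal M_n\le\mathbb E|\omega|\le C\log\log n$. ∎

## Appendix B. Lower Bounds

Fix a pair $a<b$, one level of each asset, and the process $U$ above. Let $\rho=R_{ab}$, and let $\nu$ be the drift of $U$. Write $p_t$ for the density of $U_t$, $P_t(\cdot,\cdot)$ for its transition density, and $\phi_\rho$ for the standard bivariate normal density with correlation $\rho$. All estimates up to and including Lemma 3 are uniform for $\theta$ in compact sets.

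Let $2^L$ be the largest power of two not exceeding $n/2$. The window $[1-2^L/n,1]$ lies in $[1/2,1]$ and has length greater than $1/4$. For $0\le i\le L$, let $\mathcal D_i$ be its partition into $2^i$ equal intervals. Their endpoints are monitoring dates.

For $x,x'\in\mathbb R^2$, let $\kappa^+(x,x')$ indicate that both coordinates change sign, in the same direction, from $x$ to $x'$. Let $\kappa^-(x,x')$ indicate that both change sign, in opposite directions. Then $\kappa^\pm(x,x+z)=0$ unless $|x|\le|z|$, and
$$\int\kappa^\pm(x,x+z)\,dx=(z_1z_2)^\pm .$$

Put $\alpha_\pm(\rho)=\int(z_1z_2)^\pm\phi_\rho(z)\,dz>0$. We have $\alpha_+-\alpha_-=\rho$ and $\alpha_++\alpha_-=\frac2\pi(\sqrt{1-\rho^2}+\rho\arcsin\rho)$. Therefore
$$\alpha_+'=\frac{\arcsin\rho}\pi+\frac12>0,\qquad\alpha_-'=\frac{\arcsin\rho}\pi-\frac12<0.\tag{7}$$
The function $\kappa=\kappa^+/\alpha_+(\rho)-\kappa^-/\alpha_-(\rho)$ satisfies
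$$\iint\kappa(x,x+z)\,\phi_\rho(z)\,dx\,dz=0.\tag{8}$$

For $J=[t,t+s]\in\mathcal D_i$, write $\kappa_J^\pm=\kappa^\pm(U_t,U_{t+s})$, and similarly $\kappa_J$. These are functions of $\Pi$. By scaling,
$$\mathbb E[\kappa^\pm_J]=s\iint\kappa^\pm(x,x+z)\,p_t(\sqrt s\,x)\,\phi_\rho(z-\nu\sqrt s)\,dx\,dz .$$
For $t\in[1/2,1]$, the functions $p_t$ and $\partial_\theta p_t$ are uniformly bounded and Lipschitz, and $p_t\ge c$ on the unit ball. Hence
$$cs\le\mathbb E[\kappa_J^\pm]\le Cs,\qquad\partial_\theta\mathbb E[\kappa^\pm_J]=s\,\partial_\theta\big(p_t(0)\alpha_\pm(\rho)\big)+O(s^{3/2}).\tag{9}$$

For $\mathcal K\subset\{0,\dots,L\}$, define
$$N_{\mathcal K}=\sum_{i\in\mathcal K}\sum_{J\in\mathcal D_i}(\kappa_J^++\kappa_J^-),\qquad\Sigma_{\mathcal K}(\rho)=\sum_{i\in\mathcal K}\sum_{J\in\mathcal D_i}\kappa_J .$$

**Lemma 3.** *When $\rho$ is the true correlation,*
$$\mathbb E[\Sigma_{\mathcal K}(\rho)^2]\le C|\mathcal K|,\qquad\mathbb E[N_{\mathcal K}^2]\le C|\mathcal K|^2(1+\max\mathcal K).$$

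*Proof.* Let $I=[u,w]\in\mathcal D_i$ have length $\tau$, and let $J=[t,t+s]\in\mathcal D_{i'}$ with $i'\ge i$. Let $\gamma$ be the distance from $J$ to $\{u,w\}$, so that $\gamma=0$ or $\gamma\ge s$. We claim that
$$\mathbb E|\kappa_I\kappa_J|\le Cs\min(1,\tau/\gamma),\qquad|\mathbb E[\kappa_I\kappa_J]|\le Cs\sqrt{\frac s{s+\gamma}}\,\min(1,\tau/\gamma).\tag{10}$$

For $\gamma=0$ this follows from (9). For $\gamma>0$, put $F(x,x')=p_t(x)\,\mathbb E[\kappa_I\mid U_t=x,U_{t+s}=x']$. Then
$$\mathbb E[\kappa_I\kappa_J]=s\iint\kappa(x,x+z)\,F\big(\sqrt s\,x,\sqrt s\,(x+z)\big)\,\phi_\rho(z-\nu\sqrt s)\,dx\,dz.\tag{11}$$
By the Markov property, $F$ has one of three forms.

- If $I$ precedes $J$, then $F=\int f(y')P_\gamma(y',x)\,dy'$, where $f(y')=\int p_u(y)P_\tau(y,y')\kappa(y,y')\,dy$.
- If $I$ follows $J$, then $F=p_t(x)\int P_\gamma(x',y)f(y)\,dy$, where $f(y)=\int P_\tau(y,y')\kappa(y,y')\,dy'$.
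- If $J\subset I$, then $\gamma\le\tau$ and $F=\iint p_u(y)P_{t-u}(y,x)P_{w-t-s}(x',y')\kappa(y,y')\,dy\,dy'$. Both transition times are at least $\gamma$.

In the first two cases, $\|f\|_\infty\le C$ and $\|f\|_1\le C\tau$. In either of its variables, the Gaussian kernel satisfies
$$\|P_\gamma\|_1=1,\quad\|P_\gamma\|_\infty\le C\gamma^{-1},\quad\|\nabla P_\gamma\|_1\le C\gamma^{-1/2},\quad\|\nabla P_\gamma\|_\infty\le C\gamma^{-3/2}.$$
In all three cases, therefore,
$$\|F\|_\infty\le C\min(1,\tau/\gamma),\qquad\|\nabla F\|_\infty\le C\gamma^{-1/2}\min(1,\tau/\gamma).$$

The first of these bounds also holds with $|\kappa|$ in place of $\kappa$, which gives the first part of (10). For the second part, replace $F$ in (11) by $F(0,0)$, and $\phi_\rho(z-\nu\sqrt s)$ by $\phi_\rho(z)$. The resulting integral vanishes by (8). The error is at most $Cs^{3/2}(\|\nabla F\|_\infty+\|F\|_\infty)$, which proves (10).

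We now sum (10). Fix $J$, and let $\gamma_0$ be its distance to the endpoints of $\mathcal D_i$. The interval $I$ containing $J$ and its two neighbors have $\gamma\ge\gamma_0$. The remaining intervals can be listed so that two at most have each index $j\ge1$, and those with index $j$ have $\gamma\ge j\tau$. Hence
$$\sum_{I\in\mathcal D_i}|\mathbb E[\kappa_I\kappa_J]|\le Cs\sqrt{\frac s{s+\gamma_0}}+Cs\sqrt{\frac s\tau}\sum_{j\ge1}j^{-3/2}.$$
Within each interval of $\mathcal D_i$, the distance $\gamma_0$ takes each value $js<\tau$ at most twice. Summing over $J\in\mathcal D_{i'}$ therefore gives at most $C\sqrt{s/\tau}=C2^{-(i'-i)/2}$. Summing over $i\le i'$ in $\mathcal K$ proves the first assertion.

For the second, the first part of (10) sums over $I\in\mathcal D_i$ to at most $Cs(1+\sum_{j\le2^i}1/j)\le Cs(1+i)$. Sum this over $J$ and over pairs $i\le i'$, and use $\kappa^++\kappa^-\le C|\kappa|$. ∎

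### Proof of the Lower Bound in Theorem 3

Choose $a<b$ with $\dot\rho\ne0$. Let $\Sigma=\Sigma_{\{0,\dots,L\}}(\rho)$, with its coefficients frozen at the given $\theta$. By (9), the terms containing $\partial_\theta p_t(0)$ cancel, and
$$\mathbb E[\psi_n\Sigma]=\dot\rho\Big(\frac{\alpha_+'}{\alpha_+}-\frac{\alpha_-'}{\alpha_-}\Big)\sum_{i=0}^L\ \sum_{[t,t+s]\in\mathcal D_i}s\,p_t(0)+O(1).$$
By (7), the absolute value of this expression is at least $cL-C$. Lemma 3 gives $\mathbb E[\Sigma^2]\le C(L+1)$. By Cauchy–Schwarz, $\mathcal I_n\ge cL$ for large $n$, and $L>\log_2n-2$. ∎

### Proof of the Lower Bound in Theorem 4

Reversing $\theta$ if necessary, assume $\dot\rho\ge c$ on $\Theta_0$. For $k\ge1$ with $2k-1\le L$, write $N_k$ and $\Sigma_k$ for the statistics with $\mathcal K=\{k,\dots,2k-1\}$.

*Step 1: $N_k$ is of order $k^2$ with probability of order $1/k$.* We have $\{N_k>0\}\subset\mathcal E_k$. By (9) and Lemmas 2 and 3,
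$$\mathbb E[N_k]\ge ck,\qquad\mathbb E[N_k^2]\le Ck^3,\qquad P(N_k>0)\le C/k .$$
For small $c_0$, the event $\{N_k<c_0k^2\}$ thus carries at most half of $\mathbb E[N_k]$. Cauchy–Schwarz then gives, throughout $\Theta_0$,
$$P(N_k\ge c_0k^2)\ge c_1/k.\tag{12}$$

*Step 2: disjoint sets of patterns.* Fix a large integer $q$, and restrict $k$ to powers of $q$ with $2k-1\le L$. Let $A_k$ be the set of patterns for which $N_k>0$ and $N_{k'}=0$ for all larger such $k'$. These sets are disjoint and do not depend on $\theta$. Moreover,
$$P(N_k>0,\ \Pi\notin A_k)\le P(\mathcal E_{qk})\le C/(qk).\tag{13}$$

*Step 3: a test within $A_k$.* Let $\theta<\theta'$ in $\Theta_0$ have correlations $\rho$ and $\rho'$. By (7), for every pattern,
$$\Sigma_k(\rho)-\Sigma_k(\rho')\ge c_2(\theta'-\theta)N_k .$$
Fix a large $\lambda$, put $\Lambda=2\lambda/(c_0c_2)$, and suppose $\theta'-\theta=\Lambda/k$. If $N_k\ge c_0k^2$ and $\Sigma_k(\rho')>-\lambda k$, then $\Sigma_k(\rho)>\lambda k$.

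Let $A=A_k\cap\{\Sigma_k(\rho)>\lambda k\}$. Apply Chebyshev's inequality with Lemma 3 at both $\theta$ and $\theta'$. Together with (12) and (13), this gives
$$P_\theta(\Pi\in A)\le\frac C{\lambda^2k},\qquad P_{\theta'}(\Pi\in A)\ge\frac{c_1}k-\frac C{qk}-\frac C{\lambda^2k}.$$
Choose $q$ and $\lambda$ so that the second probability exceeds the first by at least $c_1/(2k)$. The derivative of $P(\Pi\in A)$ is $\mathbb E[\psi_n;\Pi\in A]$, so
$$\int_\theta^{\theta'}\mathbb E\big[|\psi_n|;\ \Pi\in A_k\big]\ge\frac{c_1}{2k}.$$

*Step 4: summation.* For $k\ge\Lambda/|\Theta_0|$, the interval $\Theta_0$ contains at least $k|\Theta_0|/(2\Lambda)$ nonoverlapping intervals of length $\Lambda/k$. Hence
$$\int_{\Theta_0}\mathbb E\big[|\psi_n|;\ \Pi\in A_k\big]\,d\theta\ge\frac{c_1|\Theta_0|}{4\Lambda}.$$
There are $\log_qL-O(1)$ admissible values of $k$, and the sets $A_k$ are disjoint. Summing over $k$ proves the bound. ∎

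### Proof of Corollary 1

Suppose that every bounded measurable $\varphi$ had an expectation Lipschitz on $\Theta_0$. The difference quotients of $\mathbb E[\varphi(\Pi_\infty)]$ are bounded linear functionals on the Banach space of such $\varphi$. The uniform boundedness principle would give one Lipschitz constant for all $|\varphi|\le1$. For each $n$, the pattern $\Pi$ is a function of $\Pi_\infty$. So $\mathcal M_n$ would be bounded uniformly in $n$ on the interior of $\Theta_0$, contradicting Theorem 4. ∎

## References

Bernis G, Gobet E, Kohatsu-Higa A (2003) Monte Carlo evaluation of Greeks for multidimensional barrier and lookback options. *Math. Finance* 13(1):99–113.

Fournié E, Lasry J-M, Lebuchoux J, Lions P-L (2001) Applications of Malliavin calculus to Monte-Carlo methods in finance II. *Finance and Stochastics* 5(2):201–236.

Fournié E, Lasry J-M, Lebuchoux J, Lions P-L, Touzi N (1999) Applications of Malliavin calculus to Monte Carlo methods in finance. *Finance and Stochastics* 3(4):391–412.

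Gerstner T, Harrach B, Roth D (2020) Monte Carlo pathwise sensitivities for barrier options. *J. Comput. Finance*; arXiv:1804.03975.

Glasserman P (2004) *Monte Carlo Methods in Financial Engineering* (Springer, New York).

Glasserman P, Staum J (2001) Conditioning on one-step survival for barrier option simulations. *Oper. Res.* 49(6):923–937.

Gobet E, Kohatsu-Higa A (2003) Computation of Greeks for barrier and lookback options using Malliavin calculus. *Electron. Comm. Probab.* 8:51–62.

*Infinite-dimensional integration by parts for conditioned diffusions and applications to barrier option Greeks* (2026). Preprint, arXiv:2612.19477.

Lakshtanov E (2026) Unbiased Monte Carlo Greeks for discontinuous payoffs. Preprint, arXiv:2609.06137.

Liu X, Gauthier M (2024) Path weighting sensitivities. Preprint, arXiv:2411.13403.

Peng Y, Fu MC, Hu J, L'Ecuyer P, Tuffin B (2022) Variance reduction for generalized likelihood ratio method by conditional Monte Carlo and randomized quasi-Monte Carlo methods. *J. Management Sci. Engrg.* 7:550–577.

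Peng Y, Fu MC, Hu J-Q, Heidergott B (2018) A new unbiased stochastic derivative estimator for discontinuous sample performances with structural parameters. *Oper. Res.* 66(2):487–499.

Pflug GC (1996) *Optimization of Stochastic Models* (Kluwer Academic, Boston).

Plackett RL (1954) A reduction formula for normal multivariate integrals. *Biometrika* 41:351–360.

Ren X, Fu MC (2024) Generalizing the generalized likelihood ratio method through a push-out Leibniz integration approach. *Proc. Winter Simulation Conf.*; arXiv:2504.19366.

Spitzer F (1958) Some theorems concerning 2-dimensional Brownian motion. *Trans. Amer. Math. Soc.* 87:187–197.
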